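# Rational, Uncomputable and Nonexistent Large Deviation Speeds for Heavy-Tailed U-Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider upper deviations, at a fixed level, of U-statistics of Gaussian or exponential samples. The kernel is built from its arguments and rational constants by sums, products and maxima. If it is bounded below, the deviation probability is either $\exp(-n^{\beta+o(1)})$ with $\beta\in(0,1)$ rational, or at most $\exp(-n^{1-o(1)})$. Without that lower bound, three things happen at one fixed, large order. There is a kernel with stretched exponential deviations and no large deviation principle at any speed. A number in $(0,1)$ is the exponent of a large deviation speed if and only if it is the limit of a computable sequence of rationals. Finally, it is undecidable whether the lower bound given by one large sample is logarithmically sharp.

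## 1 Introduction

Let $X_1,\dots,X_n$ be iid with law $\mu$ on $\mathbb R$, and let $h:\mathbb R^m\to\mathbb R$ be symmetric and integrable. We work with the centered U-statistic

$$U_n=\binom nm^{-1}\sum_{i_1<\dots<i_m}h(X_{i_1},\dots,X_{i_m})-\mathbb Eh .$$

In this paper, $U_n$ satisfies a *large deviation principle (LDP) with speed* $b_n$ if

$$\lim_{n\to\infty}\frac{-\log\mathbb P(U_n>t)}{b_n}\quad\text{exists in }(0,\infty)\text{ for every }t>0 .$$

If $b_n=n^{\beta+o(1)}$, we call $\beta$ the *index*.

Bakhshizadeh [2] bounded $\mathbb P(U_n>t)$ from above, assuming finite variance and control of the right tail of $h$ only. He bounded it from below by making one sample large. Under heavy-tail conditions the two bounds match for

$$|x-y|,\qquad (x-y)^2,\qquad \max_i|x_i|,\qquad \tfrac12(x^2+y^2)-\max(x,y),$$

which gives LDPs slower than $n$. For the kernel $xy$ his upper bound has the wrong speed, and he found the right one by a separate argument. He asks for sharp bounds when his sufficient condition fails [2, Section 3].

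All five kernels are *max-polynomials*: functions obtained from the coordinates and rational constants by finitely many sums, products and maxima. Take such a kernel, with Gaussian or exponential samples, and suppose that its deviations are stretched exponential. Since neither the kernel nor the law is irregular, one might expect the following.

1. An LDP holds at some speed.
2. Its index is rational.
3. A finite calculation with the formula for $h$ tells whether one large sample is responsible for the deviation.

We disprove all three, and we determine exactly which indices in $(0,1)$ occur. We also prove that the exponent exists and is rational when the kernel is bounded below, as the four displayed kernels are. Thus the obstruction comes from the left tail of the kernel, which the hypotheses of [2] leave almost unrestricted.

### 1.1 Related works

For sums with Weibull-like tails, the one-jump asymptotics go back to A. V. Nagaev; see [5] for the logarithmic form. Tail inequalities for U-statistics are given in [1, 8, 9, 12]. They do not decide whether a logarithmic limit exists. To our knowledge, the possible sublinear speeds of piecewise polynomial kernels have not been studied before.

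The closest result in probability is due to Gamarnik [7], who showed that large deviation rates of constrained random walks in $\mathbb Z_+^d$ cannot be computed. His walk carries out the steps of a counter machine, and $d$ grows with the machine. Here there are no dynamics and no integer states. The samples are independent with a fixed density, and the statistic is symmetric and of fixed order.

Describing growth exponents by their computability class follows work on subshifts by Hochman and Meyerovitch [11, 17]. Undecidability for densities of finite patterns appears in Hatami and Norin [10] and in Li and Liu [14].

Three ideas in our proofs are borrowed. Condition (R3) below is modelled on the linearity test of Blum, Luby and Rubinfeld [3]. Its analysis uses Steinhaus's argument for difference sets. The moment estimate in Section 4.3 is of the type used by Janson, Oleszkiewicz and Ruciński [13].

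### 1.2 Some Applications

One motivation in [2] is the calculation of Bahadur slopes, which starts from the decay of $\mathbb P(U_n>t)$ under the null hypothesis. Our results limit any general method for this step. Even for a Gaussian null and a max-polynomial kernel, the required limit may fail to exist. When it is known to exist, no algorithm approximates its index to arbitrary accuracy (Remark 2.5).

## 2 Main results

Section 2.1 gives kernels whose speed follows the output of a Turing machine. Sections 2.2 and 2.3 draw the consequences, and Section 2.4 treats kernels bounded below. We write $a_n\sim a_n'$ if $a_n/a_n'\to1$, and $\log^{(\ell)}$ for the $\ell$-fold logarithm.

### 2.1 Kernels with a prescribed speed

**Assumption 1.** On some right half-line, $\mu$ has a density of the form $\exp(-(c+o(1))x^\theta)$ as $x\to\infty$, where $c,\theta>0$.

**Definition 2.1.** Let $M\in\mathbb N$ be the code of a Turing machine that prints a finite or infinite sequence of rationals in $[0,1]$. Let $r_s$ be the last one printed during the first $s$ steps, or $0$ if there is none. Set

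$$f(M,s)=\lfloor (s+1)r_s\rfloor,\qquad q_M(s)=\frac{f(M,s)}{s+1}.$$

Extend $q_M$ to $[0,\infty)$ by linear interpolation. It is $1$-Lipschitz and takes values in $[0,1]$.

**Theorem 2.2.** *Under Assumption 1, there are integers $m,\ell\ge3$ and a rational $\varepsilon\in(0,1)$, depending only on $\theta$, with the following property. From any rational $\alpha>\theta$ and any machine $M$, one can compute a symmetric max-polynomial $h_{\alpha,M}$ of order $m$ such that, for every $t>0$,*

$$-\log\mathbb P(U_n>t)\sim b_n\,t^{\beta_n/m},\qquad \beta_n=\frac{\theta}{\alpha+\varepsilon\,q_M(\log^{(\ell)}n)}. \tag{2.1}$$

*Here $b_n=n^{\beta_n+o(1)}$ does not depend on $t$. Moreover, $|h_{\alpha,M}(x)|\le\max_i (x_i)_+^C$ for some $C$.*

The last bound shows that these kernels are subWeibull with finite variance, so the upper bound of [2] applies to them. The order $m$ is large, and we have not optimized it.

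The proof is in Section 4.1. The deviation is produced by one sample of size $z$ together with a cloud of about $z^{4\kappa}$ smaller ones, for a small constant $\kappa$. The cloud is much cheaper than the large sample. The kernel rewards large clouds and penalizes certain local patterns. A large cloud can avoid those patterns only if some of its points encode a computation of $M$, and the output of that computation sets the reward.

### 2.2 Large Deviation Principle

**Corollary 2.3.** *Under Assumption 1, there is a symmetric max-polynomial such that, for every $t>0$,*

$$0<\liminf_{n\to\infty}\frac{\log(-\log\mathbb P(U_n>t))}{\log n}<\limsup_{n\to\infty}\frac{\log(-\log\mathbb P(U_n>t))}{\log n}<1 .$$

*Moreover, $\log\mathbb P(U_n>t)/\log\mathbb P(U_n>t')$ has no limit for any positive $t\ne t'$. In particular, there is no LDP at any speed.*

*Proof.* Let $M$ print $0,1,0,1,\dots$. The increments of $\log^{(\ell)}n$ tend to zero. Hence $\beta_n$ has lower limit $\theta/(\alpha+\varepsilon)$ and upper limit $\theta/\alpha$. Both claims follow from (2.1), since the ratio is asymptotic to $(t/t')^{\beta_n/m}$. ∎

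**Assumption 2.** The law $\mu$ is standard Gaussian ($\theta=2$, $c=1/2$) or standard exponential ($\theta=c=1$).

A real number is *limit computable* if it is the limit of a computable sequence of rationals. No rate of convergence is required, so this class includes uncomputable numbers.

**Corollary 2.4.** *Under Assumption 2, a number $\beta\in(0,1)$ is the index of an LDP for some symmetric max-polynomial if and only if it is limit computable. All these indices occur at the single order $m$ of Theorem 2.2.*

*Proof.* Let $\beta$ be limit computable. Choose a rational $\alpha>\theta$ such that $q=(\theta/\beta-\alpha)/\varepsilon$ lies in $(0,1)$. Let $M$ print a sequence converging to $q$. Then $\beta_n\to\beta$, and (2.1) is an LDP with index $\beta$ and rate function $t^{\beta/m}$.

Conversely, suppose that a max-polynomial of any order has an LDP with index $\beta$. Put $p_n=\mathbb E\min(1,(U_n-1)_+)$. Since $\mathbb P(U_n>2)\le p_n\le\mathbb P(U_n>1)$, we have $p_n\in(0,1)$ for large $n$, and $\log(-\log p_n)/\log n\to\beta$. The kernel has computable polynomial bounds on its size and on its local Lipschitz constant. Truncation and Riemann sums therefore compute $\mathbb Eh$ and $p_n$ to any accuracy, uniformly in $n$. So $\beta$ is limit computable. ∎

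**Remark 2.5.** Given a machine $M_0$, let $M$ simulate it, printing nothing until $M_0$ halts and then printing $1$. The kernel $h_{\alpha,M}$ satisfies an LDP in either case. Its index is $\theta/(\alpha+\varepsilon)$ if $M_0$ halts and $\theta/\alpha$ otherwise. Hence there is a fixed accuracy to which no algorithm can approximate the index.

### 2.3 Sharpness of the one-jump lower bound

Let $J(u)=-\log\mathbb P(|X_1|>u)$. The lower bound of [2, Section 2.2] is a constant times $\mathbb P(\varphi_n(X_1)\ge nt/m)$, where

$$\varphi_n(x)=\inf\big\{h(x_1,\dots,x_{m-1},x)-\mathbb Eh:\ |x_i|\le J^{-1}(\log 2n)\big\}.$$

**Theorem 2.6.** *Under Assumption 2, from any Turing machine $M_0$ one can compute a symmetric max-polynomial of order $m$ with the following properties for every $t>0$.*

1. *In all cases, $-\log\mathbb P(\varphi_n(X_1)\ge nt/m)\sim c(nt/m)^{\theta/3}$.*
2. *If $M_0$ does not halt, then $-\log\mathbb P(U_n>t)\sim c(nt/m)^{\theta/3}$.*
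3. *If $M_0$ halts, then $-\log\mathbb P(U_n>t)\le n^{\theta/(3+\varepsilon/2)+o(1)}$.*

*Thus no algorithm distinguishes kernels for which the one-jump bound is logarithmically sharp from kernels for which its speed is wrong by a power of $n$.*

The proof is in Section 4.2.

### 2.4 Discussion on the necessity of large negative values

The penalties in our construction make the kernel unbounded below. An irrational or oscillating exponent cannot be obtained otherwise.

**Theorem 2.7.** *Under Assumption 2, let $h$ be a symmetric max-polynomial of any order that is bounded below. Then one of the following holds.*

1. *There is a rational $\beta\in(0,1)$ such that $-\log\mathbb P(U_n>t)=n^{\beta+o(1)}$ for every $t>0$.*
2. *For every $t>0$, $-\log\mathbb P(U_n>t)\ge n^{1-o(1)}$.*

No one-jump condition is assumed here. The proof is in Section 4.3.

## 3 Future works

We do not know the smallest order at which Corollaries 2.3 and 2.4 hold, or whether order two suffices. The construction also uses maxima, so it says nothing about polynomial kernels that are unbounded below.

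Theorem 2.7 identifies only the exponent. We have not proved that an LDP holds in its first case.

Theorem 2.6 concerns the lower bound of [2]. It leaves open whether sharpness of the upper bound of [2] is decidable for max-polynomials.

## 4 Proofs

Throughout, *semialgebraic* means defined by a Boolean combination of polynomial inequalities with rational coefficients. We use the following known results.

**(F1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic, and first-order sentences about them are decidable (Tarski–Seidenberg). The members of a semialgebraic family of subsets of $\mathbb R$ are unions of boundedly many intervals. A continuous semialgebraic function on a closed semialgebraic set is bounded by a polynomial. A positive semialgebraic function $\phi(x,L)$ satisfies $\phi(x,L)\sim c_Lx^{\beta(L)}$ as $x\to\infty$, where $c_L>0$ and $\beta(L)$ lies in a finite set of rationals (Puiseux expansion, with degrees bounded uniformly in $L$). See [4].

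**(F2)** A closed semialgebraic set has the form $\bigcup_i\bigcap_j\{Q_{ij}\le0\}$, for finitely many polynomials $Q_{ij}$ with rational coefficients [6].

**(F3)** Every Kalmár elementary function on the natural numbers is given by a finite term in its arguments, constants, and the operations $x+y$, $xy$, $(x-y)_+$, $\lfloor x/y\rfloor$ and $2^x$, with $\lfloor x/0\rfloor=0$ [15, 16]. Simulating a machine for $s$ steps is elementary, so this applies to $f(M,s)$.

**(F4)** If $|h|\le A$, then $\mathbb P(U_n>t)\le\exp(-\lfloor n/m\rfloor t^2/(2A^2))$ [12].

**(F5)** Let $\xi_i$ be iid and centered, with finite third moment and $-\log\mathbb P(\xi_1\ge x)\sim cx^\gamma$ for some $0<\gamma<1$. Then $-\log\mathbb P(\xi_1+\dots+\xi_n\ge nt)\sim c(nt)^\gamma$ for every $t>0$ [5, Theorem 2].

### 4.1 Proof of Theorem 2.2

Fix a rational $\kappa\in(0,1/100]$ with

$$4\kappa(1+\theta)<\theta, \tag{4.1}$$

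and put $\delta=\kappa/4$. Fix an integer $B_0\ge10^6$ such that $B^{1.1\kappa}+1\le B^{7\kappa/6}$ for all $B\ge B_0$.

#### 4.1.1 A test for integers and powers

The statement "$P$ is an integer and $u=g^P$" is not semialgebraic. We first show that a large point set obeying semialgebraic constraints can certify it approximately.

Let $z,B,P,g,u$ be real parameters with

$$B\ge B_0,\qquad B^8\le z,\qquad g,u>0 . \tag{4.2}$$

Put $\tau=\log z/\log B\ge8$, and let

$$\mathbf e=(1,\log g,1),\qquad \mathbf e^*=(\tau,\log u,P).$$

The *signature* of two points $(x,y,v)$ and $(x',y',v')$ is

$$\sigma=\left(-\frac{\log|x-x'|}{\log B},\ \ \log\frac{|x-x'|}{|y-y'|},\ \ \frac{v-v'}{x-x'}\right).$$

Call $\xi\in\mathbb R^3$ *small* if $|\xi_1|\le0.1$, $|\xi_2|\le\log(1+B^{-1/2})$ and $|\xi_3|\le B^{-1/2}$.

A finite indexed family in $\mathbb R^3$ is *regular* if it satisfies the following conditions. Here $\sigma,\sigma',\sigma'',\sigma'''$ range independently over the signatures of its pairs.

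* **(R1)** Every pair has $x\ne x'$, $y\neq y'$ and $0\le\sigma_1\le4\tau+1$.
* **(R2)** $|\sigma_1-\sigma_1'|\notin(1.1\kappa,\,0.9)$.
* **(R3)** Each of the vectors $(\sigma-\sigma')-(\sigma''-\sigma''')-\mathbf e$ and $(\sigma-\sigma')-\mathbf e^*$ is small whenever its first coordinate has absolute value less than $0.9$.

Each condition involves at most eight members. After exponentiating and using $B^\tau=z$, each is semialgebraic in those members and the five parameters.

**Lemma 4.1.**

*(a) If a regular family has more than $z^{3.5\kappa}$ members, then $P\ge6$ and some integer $T$ satisfies*

$$\max\big(|P-T|,\ |\log u-T\log g|\big)\le2P\min\big(10^{-3},\,z^{-1/(4P)}\big). \tag{4.3}$$

*(b) Let $z$ be sufficiently large. Suppose that $P$ is an integer in $[10,\sqrt{\log z}\,]$, that $B=z^{1/P}$, and that $g\ge1$ and $u=g^P\le z$. Then $[0,1]^3$ contains a regular family with at least $z^{4\kappa}$ members. It remains regular if its coordinates and the five parameters are each changed by at most $z^{-20}$.*

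*Proof.* (a) Call the first coordinate of a signature its *depth*. Let $d_1$ be the least depth, and let $d_{j+1}$ be the least depth exceeding $d_j+1.1\kappa$. Suppose this produces $\nu$ numbers. By (R2) they are at least $0.9$ apart. Every distance $|x-x'|$ lies in one of $\nu$ intervals of the form $[\lambda_j,B^{1.1\kappa}\lambda_j]$, with $\lambda_1>\dots>\lambda_\nu$.

A set of reals with this property has at most $(B^{1.1\kappa}+1)^\nu$ elements. Indeed, it is covered by at most $B^{1.1\kappa}+1$ half-open intervals of length $\lambda_1$. Within each of them the first range of distances does not occur, so induction applies. Hence $B^{3.5\kappa\tau}<B^{7\kappa\nu/6}$, that is, $\nu>3\tau$.

The set $H=\bigcup_j(d_j-0.45,\,d_j+0.45)$ therefore has measure greater than $2.7\tau$. For $0\le\lambda\le\tau+1$, both $H$ and $H+\lambda$ lie in one interval of length $5\tau+2.9<5.4\tau$, so they intersect. Let $\Delta$ be the set of differences of two signatures. We have shown that for each such $\lambda$, some $\xi\in\Delta$ has $|\xi_1-\lambda|<0.9$.

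Start from $\xi^0=0\in\Delta$. As long as $\xi^i_1<\tau-\frac12$, choose $\xi^{i+1}\in\Delta$ with $|\xi^{i+1}_1-\xi^i_1-1|<0.9$. By (R3), $\xi^{i+1}-\xi^i-\mathbf e$ is small. Each step thus increases the first coordinate by an amount in $[0.9,1.1]$. The process stops at some $T\ge7$ with $|\xi^T_1-\tau|<0.6$. By (R3) again, $\xi^T-\mathbf e^*$ is small.

It follows that $\mathbf e^*-T\mathbf e$ is a sum of $T+1$ small vectors. So the left side of (4.3) is at most $(T+1)B^{-1/2}$. In particular $P\ge0.99T$. This gives $P\ge 6$, $T+1\le2P$ and $\tau\le1.1T+\frac12\le2P$. Since $B^{-1/2}=z^{-1/(2\tau)}$ and $B\ge10^6$, we obtain (4.3).

(b) Take the points

$$\sum_{i=1}^{4P}k_iB^{-i}\,(1,\ g^{-i},\ i),\qquad k_i\in\{0,1,\dots,\lfloor B^\kappa\rfloor\}.$$

There are at least $B^{4\kappa P}=z^{4\kappa}$ of them. They lie in $[0,1]^3$, because $B\ge e^{\sqrt{\log z}}$ is large. Suppose two digit strings first differ at position $i$, by an amount $k\in[1,B^\kappa]$. Summing the later positions gives

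$$\sigma=i\,\mathbf e-\Big(\frac{\log k}{\log B},0,0\Big)+O(B^{\kappa-1}), \tag{4.4}$$

with an absolute constant. For the third coordinate we used
$$|(v-v')-i(x-x')|\le\sum_{j>i}(j-i)B^{\kappa-j}.$$

We also have $|x-x'|\ge z^{-4}/2$ and $|y-y'|\ge(Bg)^{-4P}/2\ge z^{-8}/2$. The permitted changes therefore move $\sigma$, $\mathbf e$ and $\mathbf e^*$ by $O(1/z)$, which is absorbed in $O(B^{\kappa-1})$.

Conditions (R1) and (R2) now follow from (4.4). Before the changes, $\mathbf e^*=P\mathbf e$. So each vector in (R3) equals $j\mathbf e+(\lambda,0,0)+O(B^{\kappa-1})$, with $j\in\mathbb Z$ and $|\lambda|\le2\kappa$. If $j=0$ it is small. Otherwise its first coordinate has absolute value greater than $0.9$. ∎

#### 4.1.2 Computing with tests

A *system* consists of real variables $w=(w_0,\dots,w_p)$, a semialgebraic condition $\Phi(z,w)$, and $r$ *tests*. A test is a quadruple $(B,P,g,u)$ chosen among the variables. We require $\Phi$ to include (4.2) for every test.

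We call $w$ an *approximate solution* at $z$ if $\Phi(z,w)$ holds and every test satisfies the conclusion of Lemma 4.1(a).

We call $w$ an *exact solution* at $z$ if $w\in[0,z]^{p+1}$, every test satisfies the hypotheses of Lemma 4.1(b), and $\Phi$ holds at every point within sup-distance $z^{-20}$ of $(z,w)$. An exact solution is also an approximate one.

**Lemma 4.2.** *There are integers $\ell\ge3$, $p\ge 1$ and $r\ge8$ such that, from any $M$, one can compute a system with these values of $p$ and $r$ and the following properties. An exact solution exists for all large $z$. Uniformly over approximate solutions, as $z\to\infty$,*

$$w_0=(1+o(1))\,z^{\delta q_M(\log^{(\ell)}z)} .$$

*Proof.* Write $x\doteq y$ for $|x-y|\le1/z$. Each test receives a new variable $B$, so we list only $(P,g,u)$. The condition $\Phi$ is the conjunction of (4.2) and the conditions below.

*Step 1: precision.* Introduce $\Lambda,g_0,\dots,g_3$, the tests $(\Lambda,g_{i-1},g_i)$ for $i=1,2,3$, and the conditions $3\le g_0\le9$ and $g_3\doteq z$. In an approximate solution, the bound $2P\cdot10^{-3}$ in (4.3) gives successively

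$$\frac{\log g_i}{\Lambda\log g_{i-1}}\in[0.99,1.01].$$

Hence $\Lambda^3\asymp\log z$.

Every test below has $P\le\Lambda$, so its error in (4.3) is at most $2\Lambda z^{-1/(4\Lambda)}$. This error and $1/z$ are both *negligible*, meaning smaller than every power of $1/\Lambda$ for large $z$.

For the exact solution take $\Lambda=\lfloor(\frac12\log z)^{1/3}\rfloor$ and $g_i=z^{\Lambda^{i-3}}$. Then $g_0\to e^2\in(3,9)$.

*Step 2: integers.* To make $v$ an *integer variable*, add a test $(P,g,u)$ on new variables, with the conditions $-\frac12\le v\le\Lambda-11$ and $P\doteq v+10$. In an approximate solution, $v$ is negligibly close to a nonnegative integer $\bar v$. In an exact solution, any integer in $[0,\Lambda-12]$ can be used, with $g=u=1$.

*Step 3: exponentials.* Let $x,y$ be polynomials in $z$ and the variables. The instruction $\mathrm{Exp}(x,y)$ adds new variables $g_0',\dots,g_{20}'$, the tests $(\Lambda,g'_{i-1},g'_i)$ for $1\le i\le20$, and the conditions

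$$-1\le x\le\Lambda^4,\qquad g_0'\doteq1+x\Lambda^{-20},\qquad |y/g_{20}'-1|\le\Lambda^{-11}.$$

In an approximate solution, $\log g_{20}'$ is negligibly close to $\Lambda^{20}\log(1+x\Lambda^{-20})=x+O(\Lambda^{-12})$. Therefore

$$|\log y-x|\le\Lambda^{-10}. \tag{4.5}$$

Conversely, suppose $0\le x\le\log z$ and $y=e^x$. Then the values $g_i'=(1+x\Lambda^{-20})^{\Lambda^i}\in[1,z]$ serve in an exact solution.

*Step 4: logarithms.* Introduce $\lambda,\rho_1,\dots,\rho_\ell$, and add $\mathrm{Exp}(\lambda,2)$, $\mathrm{Exp}(\rho_1,z)$ and $\mathrm{Exp}(\rho_i,\rho_{i-1})$ for $2\le i\le\ell$. By (4.5),

$$\lambda=\log2+O(\Lambda^{-10}),\qquad \rho_i=\log^{(i)}z+O(\Lambda^{-10}).$$

Add an integer variable $s$ with $s-1/z\le\rho_\ell\le s+1+1/z$. The exact solution uses the true logarithms and $s=\lfloor\log^{(\ell)}z\rfloor$.

*Step 5: the machine.* Fix a term for $f$ by (F3). Give an integer variable to each subterm of $f(M,s)$ and of $f(M,s+1)$. Constants, including $M$, are fixed by conditions such as $v\doteq M$. This is the only place where $M$ enters.

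Apart from $2^x$, each operation has a graph on $\mathbb N$ given by a Boolean combination of inequalities $Q\ge0$, where $Q$ is an integer polynomial of degree at most two. Impose that combination with $Q\ge-\frac12$ in place of $Q\ge0$. The value of $Q$ is negligibly close to its integer value at the rounded variables, so the rounded variables obey the operation exactly.

For $v=2^{v'}$, impose $\mathrm{Exp}(\lambda v',v)$. Since $v,v'\le\Lambda$, (4.5) gives $|v-2^{\bar v'}|=O(\Lambda^{-8})$, and so $\bar v=2^{\bar v'}$. By induction on subterms, the two output variables $f_0,f_1$ are negligibly close to $f(M,\bar s)$ and $f(M,\bar s+1)$.

The true values of all subterms are bounded by the $\ell_0$-fold exponential of $M+s+2$, for some $\ell_0$ that depends only on the term. Choose $\ell=\ell_0+3$. For large $z$ these values are at most $\log\log z\le\Lambda-12$, so they can be used in the exact solution.

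*Step 6: the output.* Introduce $q$ and $w_0$, and add

$$q\doteq(s+1-\rho_\ell)\frac{f_0}{s+1}+(\rho_\ell-s)\frac{f_1}{s+2},\qquad \mathrm{Exp}(\delta q\rho_1,\,w_0).$$

Since $q_M$ is $1$-Lipschitz, $q=q_M(\log^{(\ell)}z)+O(\Lambda^{-10})$. As $\rho_1=O(\Lambda^3)$, we obtain

$$\log w_0=\delta\, q_M(\log^{(\ell)}z)\log z+O(\Lambda^{-7}).$$

The exact solution takes $q=q_M(\log^{(\ell)}z)$ and $w_0=z^{\delta q}$.

At the exact values, every inequality in $\Phi$ holds or fails with a margin of at least $1/z$. Both of its sides are $O(z)$-Lipschitz nearby. Hence $\Phi$ survives changes of size $z^{-20}$. ∎

#### 4.1.3 The kernel

Set

$$m=p+4r+2,\qquad \varepsilon=\delta/m,\qquad a=m\alpha-4\kappa r>0,\qquad K=z^{4\kappa}.$$

Choose integers $N>(a+\delta)/\kappa$ and $C\ge m+a+1$. The $m-1$ *zones of $z$* are the intervals

$$Z_0=\{y>0:\ \tfrac12\le y^Nz^{-a}\le2z^\delta\},\qquad Z_j=[3jK,\ 3jK+K]\quad(1\le j\le m-2).$$

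Put $\zeta=a/(2N)$. Choose an integer $z_0\ge36m^2$ such that, for $z\ge z_0$, the zones are disjoint and lie in $[z^\zeta,\sqrt z\,]$. For $j\ge1$, the *offset* of $x\in Z_j$ is $x-3jK$.

Points in the zones encode data as follows.

* A point $y\in Z_0$ encodes $w_0=y^Nz^{-a}$.
* For $1\le j\le p$, a point of $Z_j$ with offset $o$ encodes $w_j=4z(o/K-\frac12)$.
* The remaining $4r$ zones are assigned to the tests, four to each. A *block* for a test consists of one point from each of its zones, with offsets $o_0,\dots,o_3$ satisfying $|o_i-o_0|<\frac12$. It encodes the vector $z(o_1-o_0,\,o_2-o_0,\,o_3-o_0)$.

A finite list of reals is *admissible for $z$* if it satisfies two conditions.

* **(A1)** Each of $Z_0,\dots,Z_p$ contains at most one entry. Two entries in any one of the other zones are at distance at least $1$.
* **(A2)** If $Z_0,\dots,Z_p$ are all occupied and the encoded $w$ satisfies $\Phi(z,w)$, then the blocks of each test encode a regular family for the parameters of that test.

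Entries outside the zones do not affect admissibility, and sublists of an admissible list are admissible. An inadmissible list has an inadmissible sublist with at most $(p+1)+32\le m-1$ entries. Under (A1), a block is determined by its first point, so each test has at most $K+1$ blocks.

Define two semialgebraic subsets of $\{x\in\mathbb R^m:x_1\ge z_0\}$, with zones taken for $z=x_1$.

* $V$ is the set where $(x_2,\dots,x_m)$ is inadmissible.
* $W$ is the set where $x_{j+2}\in Z_j$ for all $j$, the encoded $w$ satisfies $\Phi$, and the four points of each test form a block.

We need continuous substitutes for their indicators.

**Lemma 4.3.** *From a nonempty semialgebraic set $S\subset\mathbb R^m$, one can compute a max-polynomial $\chi_S$ with values in $[0,1]$. It equals $1$ on $S$, and it equals $0$ wherever the sup-distance from $x$ to $S$ is at least $(1+|x|^2)^{-12}$.*

*Proof.* Apply (F2) to the closure of $S$. The max-polynomial $\psi=\min_i\max_j(Q_{ij})_+$ vanishes exactly on that closure. The set where $\chi_S$ must vanish is closed and semialgebraic, and $1/\psi$ is continuous on it. By (F1), $1/\psi\le D(1+|x|^2)^D$ there for some integer $D$. Take

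$$\chi_S=\big(1-D(1+|x|^2)^D\psi\big)_+ .$$

To find such a function, enumerate all max-polynomials and check the required properties by (F1). ∎

Define

$$h^0(x)=x_2^N\big(1-\chi_{W^c}(x)\big)-(x_1)_+^C\,\chi_V(x).$$

We call the first term the *reward* and the subtracted term the *penalty*. The reward vanishes off $W$, and on $W$ it lies between $0$ and $x_2^N\le2x_1^{a+\delta}$. Hence

$$|h^0(x)|\le(x_1)_+^C. \tag{4.6}$$

Let $h_{\alpha,M}$ be the average of $h^0$ over all permutations of its arguments. Then $U_n+\mathbb Eh^0$ is the average of $h^0$ over all ordered $m$-tuples of distinct samples. For large $z$, put

$$F(z)=z^{m\alpha+\delta q_M(\log^{(\ell)}z)}=z^a\cdot z^{\delta q_M(\log^{(\ell)}z)}\cdot K^r .$$

For a list $Y$ with at least $m-1$ entries, let $\Sigma(z,Y)$ be the sum of $h^0(z,\cdot)$ over ordered $(m-1)$-tuples of entries in distinct positions.

**Lemma 4.4.** *As $z\to\infty$, we have $\Sigma(z,Y)\le(1+o(1))F(z)$, uniformly over lists $Y$ of all lengths.*

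*Proof.* Suppose first that $Y$ is inadmissible and has $n'$ entries in the zones. We claim that at least $(n'/z)^{m-1}$ tuples lie in $V$. At least one does, which settles the case $n'\le z$.

If $n'>z$, cut the zones into at most $3\sqrt z$ pieces of length at most $\frac12$. Some piece contains at least $n'/(3\sqrt z)\ge2m$ entries. These form at least $(n'/(6\sqrt z))^{m-1}\ge(n'/z)^{m-1}$ tuples, all violating (A1). This proves the claim, and so

$$\Sigma(z,Y)\le(n')^{m-1}\big(2z^{a+\delta}-z^{C-m+1}\big)\le0 .$$

Now let $Y$ be admissible. There is no reward unless $Y$ encodes a vector $w$ satisfying $\Phi$, and this $w$ is unique. If the $i$th test has $n_i\le K+1$ blocks, then

$$\Sigma(z,Y)\le z^aw_0\prod_{i=1}^rn_i .$$

If some $n_i\le z^{3.5\kappa}$, then $w_0\le2z^\delta$ bounds the right side by $O(z^{m\alpha+\delta-\kappa/2})=o(F(z))$. Otherwise (A2) and Lemma 4.1(a) show that $w$ is an approximate solution, and Lemma 4.2 gives the bound. ∎

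**Lemma 4.5.** *For large $z$ there is a list $Y_z$ of $O(K)$ points in the zones of $z$, exactly one of them in $Z_0$, with the following property. If $z$ and all the points are moved by at most $z^{-22}$, the list remains admissible. Moreover, a fixed collection of $(1-o(1))K^r$ tuples remains in $W$, each with $x_2^N=(1+o(1))F(z)/K^r$.*

*Proof.* Encode an exact solution in $Z_0,\dots,Z_p$. For each test, take $\lfloor K\rfloor-3$ members of the family from Lemma 4.1(b). Encode the $i$th member by a block with $o_0=i(1+1/K)$. The other offsets of that block are within $1/z$ of $o_0$. So points in one zone are at least $1+1/K-1/z$ apart, and no further blocks arise.

Movements of size $z^{-22}$ preserve membership in the zones, condition (A1) and the blocks. They change all encoded numbers by $O(z^{-21})$. Hence $\Phi$ and regularity persist. Choosing one block for each test gives the required tuples, and Lemma 4.2 gives the value of $x_2^N=z^aw_0$. ∎

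#### 4.1.4 The deviation probability

Because $\ell\ge3$, the locally Lipschitz function $\rho\mapsto\log F(e^\rho)$ has derivative

$$m\alpha+\delta q_M(\log^{(\ell-1)}\rho)+o(1)$$

almost everywhere. In particular, $F(z)/z^\theta$ is eventually increasing. For $\rho\asymp\log n$ we have $\log^{(\ell-1)}\rho=\log^{(\ell)}n+o(1)$, so the derivative is $m\theta/\beta_n+o(1)$.

Define $z_n(t)$ by $F(z_n(t))=n^mt$, and let $b_n=c\,z_n(1)^\theta$. Then

$$b_n=n^{\beta_n+o(1)},\qquad c\,z_n(t)^\theta\sim b_n\,t^{\beta_n/m}. \tag{4.7}$$

Note that $\beta_n\le\theta/\alpha<1$. Fix $t>0$ and a small $\eta>0$.

*Upper bound.* Choose $L$ so large that $|\mathbb E[h^0;X_1>L]|\le\eta$, that $F(z)/z^\theta$ increases on $(L,\infty)$, and that $\Sigma(z,Y)\le(1+\eta)F(z)$ for $z>L$.

The kernel $h^0\mathbf 1\{x_1\le L\}$ is bounded by (4.6). By (F4), applied to its symmetrization, its average exceeds its mean by more than $\eta$ with probability at most $e^{-c'n}$, for some $c'>0$. Outside this event, $U_n>t$ implies

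$$(1+\eta)\sum_{i:\,X_i>L}F(X_i)\ge(t-2\eta)(1-o(1))\,n^m .$$

The terms with $F(X_i)\le n$ contribute at most $n^2=o(n^m)$. Let $S$ be the sum of $X_i^\theta$ over the other terms. Since $F(z)/z^\theta$ increases, those terms contribute at most $F(S^{1/\theta})$. So for large $n$,

$$S\ge z_n(t')^\theta,\qquad t'=\frac{t-3\eta}{1+\eta}.$$

Only samples exceeding $n^{1/(m\alpha+\delta)}$ enter $S$. Assumption 1 therefore gives $\mathbb Ee^{(1-\eta)cS}\le(1+o(1/n))^n\le2$. By Markov's inequality,

$$\mathbb P(U_n>t)\le e^{-c'n}+2\exp\big(-(1-\eta)c\,z_n(t')^\theta\big). \tag{4.8}$$

*Lower bound.* Let $z=z_n(t+\eta)$. Require one specified sample to lie within $z^{-23}$ of $z$, and one specified sample to lie within $z^{-23}$ of each point of $Y_z$. Call these samples *planted*. By (4.1), this event has probability at least

$$\exp\big(-(c+o(1))z^\theta-O(K^{1+\theta})-O(K\log z)\big)=\exp\big(-(c+o(1))z^\theta\big).$$

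With conditional probability tending to one, all other samples are at most $(\log n)^{2/\theta}$, and the average of $h^0$ over their tuples is $\mathbb Eh^0+o(1)$. On this event, split the tuples containing a planted sample according to their first entry.

* Suppose the first entry is the sample near $z$. The unplanted samples lie far below its zones. By Lemma 4.5, the tuple is at distance at least $z^{-23}$ from $V$, so it has no penalty. The tuples singled out in that lemma are at distance at least $z^{-23}$ from $W^c$, so they receive the full reward. The total is at least $(1-o(1))F(z)$.

* Suppose the first entry is another planted sample. Even after it moves by $1$, its zones lie between a positive power of $n$ and $O(\sqrt K)$. Only the sample planted in $Z_0$ can come within distance $1$ of them. A list with at most one entry in the zones is admissible, so there is no penalty. The total is nonnegative.

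* Suppose the first entry is unplanted. There are $O(Kn^{m-1})$ such tuples, and by (4.6) each has size at most a power of $\log n$. Since $K=O(n^{\theta/\alpha})$, the total is $o(n^m)$.

Thus $U_n\ge t+\eta-o(1)$ on this event, and

$$\mathbb P(U_n>t)\ge\exp\big(-(c+o(1))\,z_n(t+\eta)^\theta\big). \tag{4.9}$$

Combining (4.7), (4.8) and (4.9), and letting $\eta\to0$, proves (2.1). ∎

### 4.2 Proof of Theorem 2.6

Let $M$ be the machine of Remark 2.5, put $\alpha=3-\varepsilon/2>\theta$, and take

$$h(x)=h_{\alpha,M}(x)+\sum_{i=1}^m(x_i)_+^3 .$$

Write $U_n=U_n'+U_n''$ for the two centered parts. By (F5),
$$-\log\mathbb P(U_n''>t)\sim c(nt/m)^{\theta/3}.$$

In the definition of $\varphi_n(x)$, the other arguments are $O(\log n)$. By (4.6), the terms of $h_{\alpha,M}$ in which one of them comes first are bounded by a power of $\log n$. The terms in which $x$ comes first obey such a bound when $x\le(\log n)^{2/\zeta}$. For larger $x$ they vanish, because no other argument is near a zone of $x$. Hence $|\varphi_n(x)-x_+^3|$ is bounded by a power of $\log n$, uniformly in $x$. This proves claim 1.

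Suppose $M_0$ does not halt. Then $U_n'$ has index $\theta/\alpha>\theta/3$. The upper bound on the probability in claim 2 follows from

$$\mathbb P(U_n>t)\le\mathbb P(U_n'>\eta)+\mathbb P(U_n''>t-\eta)$$

by letting $\eta\to0$.

For the lower bound, plant one sample in $[x,x+1]$, where $x^3=n(t+\eta)/m$. This has probability $\exp(-(c+o(1))x^\theta)$. With conditional probability tending to one, no other sample is near its zones. Splitting the tuples as in Section 4.1.4 gives $U_n'=o(1)$, while $U_n''=t+\eta+o(1)$. Letting $\eta\to0$ proves claim 2.

Suppose $M_0$ halts. Then $U_n'$ has index $\theta/(3+\varepsilon/2)$. The summands of $U_n''$ are bounded below, so Chernoff's bound gives $\mathbb P(U_n''<-t)\le e^{-c'n}$. Therefore

$$\mathbb P(U_n>t)\ge\mathbb P(U_n'>2t)-e^{-c'n},$$

which proves claim 3. ∎

### 4.3 Proof of Theorem 2.7

In this section $m$ is arbitrary. Adding an integer to $h$, we may assume $h\ge0$. Let $\mathcal S$ be the support of $\mu$. For $L\ge1$ put $\mathcal S_L=\mathcal S\cap[-L,L]$. Set $\omega(x)=1+|x|^\theta$ and $L_n=(\log n)^2$.

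*Step 1: semialgebraic marginals.* For $1\le j\le m$ and $x\in\mathcal S^j$, let

$$H_j(x;L)=\int_{\mathcal S_L^{m-j}}h(x,y)\,dy .$$

Define $H_m^*=h$ and, for $j<m$,

$$H_j^*(x;L)=\sup_I\ |I|\inf_{y\in I}H_{j+1}^*(x,y;L),$$

where $I$ ranges over the intervals in $\mathcal S_L$. These functions are semialgebraic in $(x,L)$, and $H_j^*\le H_j$ by induction.

By (F1), the set $\{y\in\mathcal S_L:H^*_{j+1}>\lambda\}$ consists of boundedly many intervals. Each has length at most $H_j^*/\lambda$. If $L$ and all $|x_i|$ are at most $n$, then $H^*_{j+1}\le n^{O(1)}$. Integrating over $\lambda$ gives

$$\int_{\mathcal S_L}H_{j+1}^*\,dy\le\frac{2L}{n}+O(\log n)\,H_j^* .$$

Iterating, we obtain, uniformly for $|x_i|\le n$,

$$H_j(x;L_n)\le n^{o(1)}\big(H_j^*(x;L_n)+1/n\big). \tag{4.10}$$

*Step 2: the exponent.* For real $1\le s\le n$, define

$$\Psi(n,s,L)=\max_{1\le j\le m}\ \sup_{x\in\mathcal S^j,\ \omega(x_i)\le s}\ H_j^*(x;L)\prod_{i=1}^j\frac{s}{n\,\omega(x_i)} .$$

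This function is semialgebraic and nondecreasing in $L$, and $\Psi/s$ is nondecreasing in $s$. Let $s^*(n,L)$ be the infimum of those $s\in[1,n]$ with $\Psi\ge1$, or $n$ if there are none.

By (F1), $s^*(n,L)\asymp n^{\beta(L)}$, where $\beta(L)$ takes finitely many rational values in $[0,1]$. It is nonincreasing in $L$, so it equals a constant $\beta$ for all large $L$. For fixed $L$ we have $\Psi=O(s^D/n)$ for some $D$, so $\beta>0$.

*Step 3: lower bound.* Suppose $\beta<\gamma<1$. Put $s=n^\gamma$ and fix a large $L$. Then $\Psi(n,s,L)\ge s/(2s^*)\to\infty$. Choose $j$ and $x$ attaining at least half of this value.

For each $i\le j$, plant $\lceil s/\omega(x_i)\rceil$ samples in $[x_i,x_i+n^{-D'}]$, where $D'$ is a large constant. This event has probability at least $\exp(-O(s\log n))$.

The kernel is nonnegative, its local Lipschitz constant grows polynomially, and the density of $\mu$ is bounded below on $\mathcal S_L$. Counting tuples with one sample from each planted group shows that the conditional mean of $U_n+\mathbb Eh$ is at least $c'\Psi-o(1)$, which tends to infinity. Its conditional second moment is $n^{O(1)}$. By the Paley–Zygmund inequality, $U_n>t$ with conditional probability at least $n^{-O(1)}$. Hence

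$$-\log\mathbb P(U_n>t)=O(n^\gamma\log n).$$

*Step 4: upper bound.* Take rationals $0<\gamma<\beta$ and $0<\eta<\beta-\gamma$, and put $s=n^\gamma$. For each fixed $L$ and large $n$,

$$\Psi(n,s,L)\le 2s/s^*\le n^{-\eta}.$$

The supremum of those $L\le n$ for which $\Psi(n,s,L)\le n^{-\eta}$ is thus a semialgebraic function of $n$ tending to infinity. By (F1) it eventually exceeds $L_n$. With (4.10), this gives

$$H_j(x;L_n)\le n^{-\eta+o(1)}\prod_{i=1}^j\frac{n\,\omega(x_i)}{s}\qquad\text{whenever all }\omega(x_i)\le s. \tag{4.11}$$

Call a sample *large* if $|X_i|>L_n$. Since $\mathbb E[e^{\omega(X_1)/4};|X_1|>L_n]=o(1/n)$, the sum of $\omega(X_i)$ over the large samples exceeds $s$ with probability at most $2e^{-s/4}$.

The restriction of $h$ to $\mathcal S_{L_n}^m$ is bounded by a power of $\log n$ and has mean at most $\mathbb Eh$. By (F4), tuples without large samples contribute more than $\mathbb Eh+t/2$ to $U_n+\mathbb Eh$ with probability at most $\exp(-n^{1-o(1)})$.

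For the remaining tuples, condition on the indices and values of the large samples, and assume their $\omega$-sum is at most $s$. The other samples are then iid, with density at most $2$ on $\mathcal S_{L_n}$. Fix $1\le j\le m$, and let

$$G(y)=n^{-m}\sum_x h(x,y),$$

where $x$ runs over ordered $j$-tuples of distinct large samples. Let $Q_j$ be the sum of $G$ over ordered $(m-j)$-tuples of distinct other samples. If $l$ arguments of $G$ are fixed in $\mathcal S_{L_n}$ and the rest are averaged, (4.11) bounds the result by

$$n^{j-m-\eta+o(1)}(n/s)^l .$$

Expand $\mathbb EQ_j^k$ for an integer $1\le k\le s$. Given the first $k-1$ index tuples, there are $O(s^ln^{m-j-l})$ choices of the last tuple that share exactly $l$ indices with them. Averaging over its new samples and summing over $l$ gives

$$\mathbb EQ_j^k\le n^{-\eta+o(1)}\,\mathbb EQ_j^{k-1},$$

uniformly in $k$. Markov's inequality with $k=\lfloor s\rfloor$ yields $\mathbb P(Q_j>n^{-\eta/2})\le e^{-s}$ for large $n$.

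Tuples with a large sample contribute $O(\sum_jQ_j)$ to $U_n$. Hence $\mathbb P(U_n>t)=O(\exp(-n^\gamma/4))$. Letting $\gamma\to\beta$ in Steps 3 and 4 gives the first alternative when $\beta<1$, and the second when $\beta=1$. ∎
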